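\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ti}{T_{\mathrm{init}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Logarithmic Regret for\\ Online Learning of the Kalman Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit online prediction for an unknown, partially observed linear system with Gaussian noise. Tsiamis and Pappas proved that online least squares has $\mathrm{poly}\log N$ regret against the Kalman filter over $N$ steps, with high probability, even if the state grows polynomially. We give a short and elementary proof of their theorem, for the same algorithm and under the same assumptions. Completing a square bounds a weighted sum of the one-step regrets. The weights can then be removed, because no predictor beats the Kalman filter by much under any predictable weighting of time. The proof uses neither persistency of excitation nor self-normalized martingale bounds, and it never bounds the parameter error. The resulting guarantee holds for all $N$ simultaneously, without a burn-in time.
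\end{abstract}

\section{Introduction}\label{sec:intro}
For a linear system with Gaussian noise, the best mean square prediction of the next observation is given by the Kalman filter~\citep{kalman}. Computing the filter requires a model. Without one, a natural substitute is to regress each observation on the recent past. \citet{tp} showed that this substitute has only polylogarithmic regret against the Kalman filter, for every non-explosive system.

The difficulty is that the observations may grow polynomially, so the usual regret bounds of online regression are not useful. The original proof handles this by expanding the estimation error and bounding each part. It needs a time-uniform persistency of excitation theorem, which rests on concentration for random Toeplitz matrices, and three applications of a self-normalized martingale inequality. We show that these steps can be omitted. Our contributions are:

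\textbf{A direct bound on the regret:} Least squares controls a weighted regret $\sum_k\gamma_kr_k$, where $r_k$ is the regret at time $k$ and $\gamma_k\in(0,1]$. The $r_k$ take both signs, so a lower bound $\gamma_k\ge 1/U$ does not by itself control $\sum_k r_k$. We observe that the difference $\sum_k(\gamma_k-1/U)r_k$ is again a weighted regret against the Kalman filter, and therefore cannot be very negative. This one step replaces the analysis of the estimation error.

\textbf{No persistency of excitation:} A polylogarithmic $U$ is enough. For this, the only lower bound needed on the eigenvalues of the Gram matrix is the one supplied by the regularizer. The probabilistic tools reduce to Gaussian moment generating functions and the inequalities of Markov and Ville.

\textbf{The full theorem, with no burn-in:} We recover Theorem~1 of \citet{tp} with its stated dependence on all parameters. The burn-in time $N_0$ disappears, and one event of high probability serves all horizons.

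\subsection{Related work}
The closest work is that of \citet{tp}. We take from it the problem, the algorithm, and the idea of expressing the current regressor through earlier ones by the minimal polynomial. \citet{qz} use that idea, together with persistency of excitation, to bound $1/\gamma_k$ uniformly in time; our Lemma~\ref{lem:weights} is a version of their step without excitation. Using also the Hanson--Wright inequality, they obtain a sharper $O(\log^3N)$ bound for a rescaled algorithm. \citet{ghai} already avoid persistency of excitation. They bound the largest prediction error through a structural ``anomaly-free'' property of the trajectory and a martingale analysis. Their result allows inputs and does not involve the minimal polynomial, but its power of $\log N$ grows with the size of the Jordan blocks. \citet{slip} treat filters with long memory, using the small-ball method and self-normalized martingales.

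Two recent papers change the algorithm. \citet{pz} give a deterministic analysis of least squares aided by a hint for the next observation; their hints require either a known model or a real spectrum. \citet{ye} analyze online gradient descent for strictly stable systems.

Our tools are classical. The first inequality of Lemma~\ref{lem:ridge} is one half of an identity for ridge regression, implicit in \citet{aw} and explicit in \citet{zv} and \citet{zk}. The log-determinant bound goes back to \citet{lw}. Asymptotic bounds on weighted prediction errors without excitation are standard in adaptive control~\citep{cg,guo}, and \citet{jk} combine a ridge regret identity with exponential supermartingales to build confidence sets. With unit weights, Lemma~\ref{lem:prob}(iii) is a form of Barron's no-hypercompression inequality~\citep[see][]{grunwald}. Our contribution is the way these facts are combined, and we prove each of them in the form we need.

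\textbf{Paper organization.} Sections~\ref{sec:form} and~\ref{sec:alg} recall the problem and the algorithm. Section~\ref{sec:analysis} states the theorem and the three lemmas behind it. Sections~\ref{sec:ext} and~\ref{sec:concl} contain extensions and open questions. Complete proofs are in the Appendix.

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm, $A^*$ for the transpose and $\rho(A)$ for the spectral radius. Logarithms are natural, and $\tilde O$ suppresses powers of logarithms.

\section{Problem Formulation}\label{sec:form}
The observations $y_k\in\R^m$ come from a system with hidden state $x_k\in\R^n$,
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad k\ge0,
\end{equation}
where $x_0\sim\mathcal N(0,\Sigma_0)$, $w_k\sim\mathcal N(0,Q)$ and $v_k\sim\mathcal N(0,R)$ are all independent. Let $\F_k$ be the $\sigma$-algebra generated by $y_0,\dots,y_k$. A sequence is \emph{predictable} if its $k$-th term is $\F_{k-1}$-measurable. A learner who does not know $A,C,Q,R$ issues predictable forecasts $\tilde y_k$. They are compared with the Kalman predictions $\hat y_k=\E[y_k\mid\F_{k-1}]$ through the regret
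\[
\Reg_N\triangleq\sum_{k=1}^N\big(\norm{y_k-\tilde y_k}^2-\norm{y_k-\hat y_k}^2\big).
\]

\subsection{Kalman Filter Background}
Both assumptions below are made by \citet{tp}.

\begin{assumption}\label{ass:system}
We have $\rho(A)\le1$ and $R\succ0$, the pair $(A,C)$ is observable, and $(A,Q^{1/2})$ is controllable. The covariance $\Sigma_0$ equals the positive definite solution $P$ of the Riccati equation $P=APA^*+Q-APC^*(CPC^*+R)^{-1}CPA^*$.
\end{assumption}

\begin{proposition}[\citealt{am}]\label{prop:kf}
Under Assumption~\ref{ass:system}, let $\bar R=CPC^*+R$ and $K=APC^*\bar R^{-1}$. Then $\rho(A-KC)<1$ and
\begin{equation}\label{eq:kf}
\hat x_{k+1}=A\hat x_k+Ke_k,\qquad \hat x_0=0,\qquad \hat y_k=C\hat x_k,\qquad y_k=\hat y_k+e_k,
\end{equation}
where the innovation $e_k\sim\mathcal N(0,\bar R)$ is $\F_k$-measurable and independent of $\F_{k-1}$.
\end{proposition}

\begin{assumption}\label{ass:decay}
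For some $M>0$ and $\rho\in(0,1)$, we have $\norm{(A-KC)^t}\le M\rho^t$ for all $t\ge0$.
\end{assumption}
Tsiamis and Pappas take $\rho=\rho(A-KC)$; any larger $\rho<1$ is also allowed here. We put $\sigma^2\triangleq\tr\bar R=\E\norm{e_k}^2$, so that $\bar R\preceq\sigma^2I$.

Let $\kappa_{\max}$ be the largest size of a Jordan block of $A$, and $\kappa$ the largest size among blocks with eigenvalue on the unit circle. If there is no such block, we set $\kappa=1/2$.\footnote{The value $\kappa=0$ would permit a past horizon of zero. For $\rho(A)<1$, \citet{tp} use $\beta\ge1/\log(1/\rho)$ and a warm-up cost $\tilde O(\Ti)$. Our convention covers that choice and gives that cost.} A block $J$ of size $s$ satisfies $\norm{J^j}\le\sum_{i<s}\binom ji\le(j+1)^{s-1}$, and its powers decay geometrically if its eigenvalue is inside the circle. So there is a constant $c_A$ with
\begin{equation}\label{eq:powers}
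\sum_{j=0}^{k-1}\norm{A^j}^2\le c_Ak^{2\kappa-1}\qquad\text{for all }k\ge1.
\end{equation}
By~\eqref{eq:kf}, $\E\norm{\hat x_t}^2\le\sigma^2\norm K^2\sum_{j<t}\norm{A^j}^2$ and $\E\norm{y_t}^2\le\norm C^2\E\norm{\hat x_t}^2+\sigma^2$. Hence, with $\mu\triangleq\sigma^2\big(1+(1+\norm C^2)\norm K^2c_A\big)$, the energy of the trajectory satisfies
\begin{equation}\label{eq:energy}
W_k\triangleq\sum_{t=0}^{k-1}\big(\norm{\hat x_t}^2+\norm{y_t}^2\big),\qquad \E W_k\le\mu k^{2\kappa}.
\end{equation}

The symbol $\lesssim$ hides a factor bounded by a fixed polynomial in $m,\sigma^2,\norm C,\norm K,M,c_A$ and in $\lambda,1/\lambda$, where $\lambda$ is the regularization parameter below. These quantities are also treated as constants in the original theorem.

\section{Online Prediction Algorithm}\label{sec:alg}
For a past horizon $p$ and $k\ge p$, let
\[
Z_k\triangleq\begin{bmatrix}y_{k-p}^*&\cdots&y_{k-1}^*\end{bmatrix}^*,\qquad
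G\triangleq\begin{bmatrix}C(A-KC)^{p-1}K&\cdots&CK\end{bmatrix}.
\]
Iterating $\hat x_{k+1}=(A-KC)\hat x_k+Ky_k$ gives
\begin{equation}\label{eq:regression}
y_k=GZ_k+b_k+e_k,\qquad b_k\triangleq C(A-KC)^p\hat x_{k-p}.
\end{equation}
The learner estimates $G$ by ridge regression with a parameter $\lambda>0$:
\begin{equation}\label{eq:ridge}
\bar V_k\triangleq\lambda I+\sum_{t=p}^kZ_tZ_t^*,\qquad
\tilde G_k\triangleq\Big(\sum_{t=p}^ky_tZ_t^*\Big)\bar V_k^{-1},\qquad k\ge p-1.
\end{equation}
To keep the bias $b_k$ small, $p$ is increased over epochs of doubling length. This is Algorithm~1 of \citet{tp}, whose recursive updates compute exactly~\eqref{eq:ridge}.\footnote{We round $p$ up to an integer. With $\Ti=1$ the first epoch has $p=0$, so the algorithm is the same as with $\Ti=2$.}

\begin{algorithm}[ht]
\caption{Online prediction \citep{tp}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\beta>0$, $\lambda>0$, and an integer $\Ti\ge2$ with $\Ti>\beta\log\Ti$
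\STATE Predict $\tilde y_k=0$ for $0\le k<\Ti$
\FOR{$T=\Ti,\,2\Ti,\,4\Ti,\dots$}
\STATE Set $p=\lceil\beta\log T\rceil$
\STATE Predict $\tilde y_k=\tilde G_{k-1}Z_k$ for $T\le k<2T$, using~\eqref{eq:ridge} with this $p$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $T=2^j\Ti$, then $\log T\le(j+1)\log\Ti$, so $p\le(j+1)\Ti$. Since $j+1\le2^j$ and $j\le2^{j-1}$, every epoch satisfies
\begin{equation}\label{eq:horizon}
p\le T\qquad\text{and}\qquad p\le T/2+\Ti.
\end{equation}

\section{Regret Analysis}\label{sec:analysis}
Let $a(s)=s^d-a_{d-1}s^{d-1}-\dots-a_0$ be the minimal polynomial of $A$, and $\norm a_2^2=\sum_{j<d}a_j^2$. For a failure probability $\delta\in(0,1)$, we abbreviate
\[
\alpha\triangleq1+\norm a_2^2,\qquad \tau\triangleq2(\Ti+d),\qquad \ell_k\triangleq\log(8k^2/\delta).
\]

\begin{theorem}[Regret for non-explosive systems]\label{thm:main}
Let system~\eqref{eq:system} satisfy Assumptions~\ref{ass:system} and~\ref{ass:decay}, and run Algorithm~\ref{alg} with $\beta\ge\kappa/\log(1/\rho)$. With probability at least $1-\delta$, simultaneously for all $N\ge1$,
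\begin{equation}\label{eq:main}
\Reg_N\lesssim(8d)^{2\kappa}(1+\beta)^2\big(\alpha\,\ell_N^5+\Ti^{2\kappa}\,\ell_\tau^4\big).
\end{equation}
\end{theorem}

We have $(8d)^{2\kappa}\le64\,(d^{\kappa_{\max}})^8$, because $8d\le d^4$ if $d\ge2$, and $\kappa\le1$ if $d=1$. Therefore~\eqref{eq:main} gives
\[
\Reg_N\le\mathrm{poly}\big(d^{\kappa_{\max}},\beta,\norm a_2,\log\tfrac1\delta\big)\big(\tilde O(1)+\tilde O(\Ti^{2\kappa})\big).
\]
This is Theorem~1 of \citet{tp}, without the condition $N>N_0$ and without the $\tilde O(N_0)$ term. The threshold on $\beta$ is the one chosen in their proof.

The proof uses $\kappa$ only through~\eqref{eq:powers}. If $A=SJS^{-1}$ is the Jordan form, then~\eqref{eq:powers} also holds with $\kappa_{\max}$ in place of $\kappa$ and $c_A=\norm S^2\norm{S^{-1}}^2$. With that choice, no constant involves the distance from the eigenvalues of $A$ to the unit circle.

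\subsection{Regret analysis overview}\label{sec:overview}
Fix an epoch, with starting time $T$ and horizon $p$. For every $k\ge p$, define
\[
r_k\triangleq\norm{y_k-\tilde G_{k-1}Z_k}^2-\norm{e_k}^2,\qquad
\gamma_k\triangleq\frac1{1+Z_k^*\bar V_{k-1}^{-1}Z_k}.
\]
For $T\le k<2T$, $r_k$ is the regret of the algorithm at time $k$. For $k<T$, it is the regret that would have been incurred with the present horizon. The weights $\gamma_k\in(0,1]$ are predictable.

\textbf{Weighted regret.} The first lemma is deterministic.

\begin{lemma}[Weighted loss of least squares]\label{lem:ridge}
For all $N\ge p$ and $H\in\R^{m\times mp}$,
\[
\sum_{k=p}^N\gamma_k\norm{y_k-\tilde G_{k-1}Z_k}^2\le\lambda\norm H_F^2+\sum_{k=p}^N\norm{y_k-HZ_k}^2,
\qquad
\sum_{k=p}^N(1-\gamma_k)\le\log\det(\bar V_N/\lambda).
\]
\end{lemma}
Take $H=G$, use~\eqref{eq:regression}, and subtract $\sum_k\gamma_k\norm{e_k}^2$ from both sides. This gives
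\begin{equation}\label{eq:weighted}
\sum_{k=p}^N\gamma_kr_k\le
\underbrace{\lambda\norm G_F^2}_{\text{regularization}}
+\underbrace{\sum_{k=p}^N\big(\norm{e_k+b_k}^2-\norm{e_k}^2\big)}_{\text{truncation}}
+\underbrace{\sum_{k=p}^N(1-\gamma_k)\norm{e_k}^2}_{\text{noise}}.
\end{equation}
The estimates $\tilde G_k$ do not appear on the right. The growth of the trajectory is cancelled by $\rho^p$ in the truncation term, and enters the noise term only through a logarithm.

\textbf{Size of the weights.} The next lemma shows that $1/\gamma_k$ is polylogarithmic within the epoch.

\begin{lemma}[Lower bound on the weights]\label{lem:weights}
For $k\ge p+d$, let $\Xi_k\triangleq Z_k-\sum_{j=0}^{d-1}a_jZ_{k-d+j}$. Then
\[
1/\gamma_k\le\alpha+\norm{\Xi_k}^2/\lambda,\qquad \E\norm{\Xi_k}^2\le\mu p\alpha(d+1)^{2\kappa}.
\]
If instead $T\le k<p+d$, then $T<\tau$ and $1/\gamma_k\le1+W_\tau/\lambda$.
\end{lemma}

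\textbf{Removing the weights.} The last lemma contains all the concentration we need. Part (iii) says that no predictor gains much over the Kalman filter, however time is predictably weighted.

\begin{lemma}[Gaussian inequalities]\label{lem:prob}
Fix $L>0$. Let $g$ be a centered Gaussian vector, and let $\theta_k\in[0,1]$ and $f_k\in\R^m$, $k\ge p$, be predictable. Each of the following statements fails with probability at most $2e^{-L}$:
\begin{enumerate}
\item[(i)] $\norm g^2\le4L\,\E\norm g^2$;
\item[(ii)] $\sum_{k=p}^N\theta_k\norm{e_k}^2\le4\sigma^2\big(L+\sum_{k=p}^N\theta_k\big)$ for all $N\ge p$;
\item[(iii)] $\sum_{k=p}^N\theta_k\big(\norm{y_k-f_k}^2-\norm{e_k}^2\big)\ge-2\sigma^2L$ for all $N\ge p$.
\end{enumerate}
\end{lemma}
Let $U$ be a deterministic number, and apply (iii) with
\begin{equation}\label{eq:theta}
f_k=\tilde G_{k-1}Z_k,\qquad\theta_k=\max\big\{\gamma_k-U^{-1}\ind{k\ge T},\,0\big\}.
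\end{equation}
If $1/\gamma_k\le U$ throughout the epoch, the maximum equals its first argument for all $k<2T$. When (iii) also holds, we get, for $T\le N<2T$,
\begin{equation}\label{eq:key}
\frac1U\sum_{k=T}^Nr_k=\sum_{k=p}^N\gamma_kr_k-\sum_{k=p}^N\theta_kr_k\le\sum_{k=p}^N\gamma_kr_k+2\sigma^2L.
\end{equation}
This removes both the weights and the times $k<T$. Theorem~\ref{thm:main} follows by inserting~\eqref{eq:weighted} into~\eqref{eq:key} and summing over the epochs.

\section{Extensions}\label{sec:ext}
\paragraph{Stable systems} If $\rho(A)<1$, Lemma~\ref{lem:weights} is not needed. Here $\E\norm{y_t}^2\le\mu$ for all $t$, so $\E\norm{Z_k}^2\le\mu p$, and $1/\gamma_k\le1+\norm{Z_k}^2/\lambda$. In Appendices~\ref{app:epoch} and~\ref{app:main}, replace the vectors $\Xi_k$ by $Z_k$, $T\le k<2T$, replace $\tau$ by $\Ti$, and take $U=1+4\mu Lp/\lambda$. With probability at least $1-\delta$, this gives
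\[
\Reg_N\lesssim(1+\beta)^2\ell_N^5+\Ti\,\ell_{\Ti}\qquad\text{for all }N\ge1.
\]
The bound has the form of Theorem~2 of \citet{tp}. However, its leading constant contains $c_A=\sum_j\norm{A^j}^2$, which grows as $\rho(A)\to1$.

\paragraph{Distance to the Kalman predictions} The original proof first bounds $\mathcal L_N=\sum_{k=1}^N\norm{\hat y_k-\tilde y_k}^2$. Here that bound is a consequence. Apply Lemma~\ref{lem:prob}(iii) from time $1$, with $\theta_k=1$ and $f_k=(\hat y_k+\tilde y_k)/2$. The sum there equals $\Reg_N/2-\mathcal L_N/4$. So, with probability at least $1-\delta$, we have $\mathcal L_N\le2\Reg_N+8\sigma^2\log(2/\delta)$ for all $N$.

\section{Conclusion and Future Work}\label{sec:concl}
We derived the logarithmic regret theorem of Tsiamis and Pappas from two applications of the Cauchy--Schwarz inequality and one elementary lemma on Gaussian variables. Giving up excitation has a price in quantities that the theorem leaves unspecified. Our leading constant contains $1/\lambda$, and the power $\log^5N$ is larger than the $\log^3N$ of \citet{qz}. It would be interesting to reach that power by an equally short argument. Another question is whether a different choice of coefficients in Lemma~\ref{lem:weights} can remove the dependence on $\norm a_2$, which enters only there.

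\appendix
\section*{Appendix}
Appendices~\ref{app:ridge}--\ref{app:prob} prove the three lemmas, in the notation of Section~\ref{sec:overview}. Appendix~\ref{app:epoch} combines them within one epoch, and Appendix~\ref{app:main} sums over the epochs.

\section{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}
Let $\Phi_k(H)=\lambda\norm H_F^2+\sum_{t=p}^k\norm{y_t-HZ_t}^2$ and $\phi_k=\min_H\Phi_k(H)$, so that $\phi_{p-1}=0$. Completing the square gives $\Phi_k(H)=\phi_k+\norm{(H-\tilde G_k)\bar V_k^{1/2}}_F^2$. For any $H$,
\[
y_k-\tilde G_{k-1}Z_k=(y_k-HZ_k)+(H-\tilde G_{k-1})\bar V_{k-1}^{1/2}\cdot\bar V_{k-1}^{-1/2}Z_k.
\]
Since $1/\gamma_k=1+\norm{\bar V_{k-1}^{-1/2}Z_k}^2$, the Cauchy--Schwarz inequality yields
\[
\gamma_k\norm{y_k-\tilde G_{k-1}Z_k}^2\le\norm{y_k-HZ_k}^2+\norm{(H-\tilde G_{k-1})\bar V_{k-1}^{1/2}}_F^2=\Phi_k(H)-\phi_{k-1}.
\]
Minimizing over $H$ bounds the left side by $\phi_k-\phi_{k-1}$. These bounds sum to $\phi_N=\min_H\Phi_N(H)$, which proves the first claim.

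From $\bar V_k=\bar V_{k-1}+Z_kZ_k^*$ we get $\det\bar V_k=\det\bar V_{k-1}/\gamma_k$. Hence $1-\gamma_k\le\log(1/\gamma_k)=\log\det\bar V_k-\log\det\bar V_{k-1}$. Summing, with $\bar V_{p-1}=\lambda I$, proves the second claim.\qed

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
Let $k\ge p+d$ and $z=\bar V_{k-1}^{-1}Z_k$. Put $u=1/\gamma_k-1$, so that $u=z^*Z_k=z^*\bar V_{k-1}z$. Substitute $Z_k=\sum_ja_jZ_{k-d+j}+\Xi_k$ and apply the Cauchy--Schwarz inequality:
\[
u^2\le\Big(\norm a_2^2+\frac{\norm{\Xi_k}^2}\lambda\Big)\Big(\sum_{j=0}^{d-1}(z^*Z_{k-d+j})^2+\lambda\norm z^2\Big)
\le\Big(\norm a_2^2+\frac{\norm{\Xi_k}^2}\lambda\Big)u.
\]
The second step holds because $Z_{k-d},\dots,Z_{k-1}$ all occur in $\bar V_{k-1}$. This proves the bound on $1/\gamma_k$.

The $p$ blocks of $\Xi_k$ are $\xi_t=y_t-\sum_{j<d}a_jy_{t-d+j}$ for $k-p\le t<k$, and these indices satisfy $t\ge d$. By~\eqref{eq:kf},
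\[
y_{t-d+j}=CA^j\hat x_{t-d}+\sum_{i=0}^{j-1}CA^{j-1-i}Ke_{t-d+i}+e_{t-d+j},\qquad0\le j\le d.
\]
The coefficient of $\hat x_{t-d}$ in $\xi_t$ is therefore $Ca(A)=0$. So $\xi_t$ is a fixed linear function of $(e_{t-d},\dots,e_t)$, and it has the same law as $\xi_d$. Now $\norm{\xi_d}^2\le\alpha\sum_{t=0}^d\norm{y_t}^2\le\alpha W_{d+1}$, and~\eqref{eq:energy} gives the bound on $\E\norm{\Xi_k}^2$.

If $T\le k<p+d$, then~\eqref{eq:horizon} gives $k<k/2+\Ti+d$, so $T\le k<\tau$. Hence $1/\gamma_k\le1+\norm{Z_k}^2/\lambda\le1+W_\tau/\lambda$.\qed

\section{Proof of Lemma~\ref{lem:prob}}\label{app:prob}
We may assume $\E\norm g^2>0$. Diagonalizing the covariance shows that $\norm g^2/\E\norm g^2$ is a convex combination of squared standard normal variables. By convexity, with $\zeta\sim\mathcal N(0,1)$,
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{\norm g^2}{4\,\E\norm g^2}\Big)\le\E\exp(\zeta^2/4)=\sqrt2.
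\end{equation}
Markov's inequality gives (i).

Ville's inequality~\citep{ville} states that a nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$. Thus, if $X_k$ is $\F_k$-measurable and $\E[\exp X_k\mid\F_{k-1}]\le1$, then $\sum_{k=p}^NX_k\le L$ for all $N$, with probability at least $1-e^{-L}$.

For (ii), take $X_k=\theta_k\norm{e_k}^2/(4\sigma^2)-\theta_k$. By~\eqref{eq:mgf} and the concavity of $x\mapsto x^{\theta_k}$, we have $\E[\exp X_k\mid\F_{k-1}]\le(\sqrt2/e)^{\theta_k}\le1$.

For (iii), put $h_k=\hat y_k-f_k$, so that $\norm{y_k-f_k}^2-\norm{e_k}^2=\norm{h_k}^2+2h_k^*e_k$. Take $X_k=-\theta_k(\norm{h_k}^2+2h_k^*e_k)/(2\sigma^2)$. Since $h_k$ is predictable, $\bar R\preceq\sigma^2I$ and $\theta_k^2\le\theta_k$,
\[
\E[\exp X_k\mid\F_{k-1}]=\exp\Big(-\frac{\theta_k\norm{h_k}^2}{2\sigma^2}+\frac{\theta_k^2\,h_k^*\bar Rh_k}{2\sigma^4}\Big)\le1.
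\]
This completes the proof.\qed

\section{Analysis within one epoch}\label{app:epoch}
\begin{proposition}[Regret within an epoch]\label{prop:epoch}
Under the conditions of Theorem~\ref{thm:main}, consider the epoch starting at $T$. With probability at least $1-\delta/T$, we have $W_\tau\le4\mu\ell_T\tau^{2\kappa}$ and, for all $T\le N<2T$,
\[
\sum_{k=T}^Nr_k\lesssim(8d)^{2\kappa}(1+\beta)^2\big(\alpha\,\ell_T^4+\Ti^{2\kappa}\ell_T^3\,\ind{T<\tau}\big).
\]
\end{proposition}
\begin{proof}
Put $L=\ell_T$, so that $L\ge1$ and $p\le(1+\beta)L$. Define the deterministic number
\[
U\triangleq\alpha+\frac{4\mu L}\lambda\big(p\alpha(d+1)^{2\kappa}+\tau^{2\kappa}\ind{T<\tau}\big).
\]

\noindent\textbf{The good event.} Apply Lemma~\ref{lem:prob} as follows:
\begin{itemize}
\item part (i) to $W_\tau$, to $W_{2T}$, and to $\norm{\Xi_k}^2$ for $\max\{T,p+d\}\le k<2T$, each of which is the squared norm of a centered Gaussian vector;
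\item part (ii) with weights $1-\gamma_k$;
\item part (iii) with the choice~\eqref{eq:theta}, and again with unit weights and $f_k=\hat y_k+b_k$.
\end{itemize}
There are at most $T+5$ statements. Since $T\ge2$, the probability that any of them fails is at most $2(T+5)\delta/(8T^2)\le\delta/T$. Assume that they all hold, and let $T\le N<2T$.

\noindent\textbf{Bound on the regret.} By Lemma~\ref{lem:weights} and~\eqref{eq:energy}, $1/\gamma_k\le U$ for all $T\le k<2T$. Hence~\eqref{eq:key} holds. By the parallelogram law and the second use of (iii), the truncation term in~\eqref{eq:weighted} equals
\[
2\sum_{k=p}^N\norm{b_k}^2-\sum_{k=p}^N\big(\norm{e_k-b_k}^2-\norm{e_k}^2\big)\le2\sum_{k=p}^N\norm{b_k}^2+2\sigma^2L.
\]
By (ii) and Lemma~\ref{lem:ridge}, the noise term is at most $4\sigma^2\big(L+\log\det(\bar V_N/\lambda)\big)$. Inserting~\eqref{eq:weighted} into~\eqref{eq:key} therefore gives
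\begin{equation}\label{eq:epoch}
\sum_{k=T}^Nr_k\le U\Big(\lambda\norm G_F^2+2\sum_{k=p}^N\norm{b_k}^2+4\sigma^2\log\det(\bar V_N/\lambda)+8\sigma^2L\Big).
\end{equation}

\noindent\textbf{Size of the terms.} The condition $\beta\log(1/\rho)\ge\kappa\ge1/2$ implies $\rho^{2p}\le T^{-2\kappa}$ and $(1-\rho^2)^{-1}\le1+(2\log(1/\rho))^{-1}\le1+\beta$. On the good event, $W_{2T}\le4\mu L(2T)^{2\kappa}$. Thus
\begin{align*}
\norm G_F^2&\le m\norm C^2\norm K^2M^2(1-\rho^2)^{-1}\lesssim1+\beta,\\
\textstyle\sum_{k=p}^N\norm{b_k}^2&\le\norm C^2M^2\rho^{2p}W_{2T}\lesssim4^\kappa L,\\
\log\det(\bar V_N/\lambda)&\le mp\log(1+W_{2T}/\lambda)\lesssim\kappa(1+\beta)L^2.
\end{align*}
The last line applies the arithmetic--geometric mean inequality to the $mp$ eigenvalues of $\bar V_N$, whose sum is at most $mp\lambda+pW_{2T}$. So the bracket in~\eqref{eq:epoch} is $\lesssim4^\kappa(1+\beta)L^2$. Finally, $d+1\le4d$ and $\tau\le4d\,\Ti$, so
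\[
U\lesssim(4d)^{2\kappa}(1+\beta)\big(\alpha L^2+\Ti^{2\kappa}L\,\ind{T<\tau}\big).
\]
Multiplying these two bounds proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The failure probabilities in Proposition~\ref{prop:epoch} sum over the epochs to $\sum_{j\ge0}\delta/(2^j\Ti)\le\delta$. Assume that its conclusion holds in every epoch, and fix $N\ge1$.

During the warm-up, $\tilde y_k=0$. These times contribute at most $\sum_{k<\Ti}\norm{y_k}^2\le W_\tau$ to $\Reg_N$, and the event of the first epoch gives $W_\tau\lesssim(4d\,\Ti)^{2\kappa}\ell_\tau$. At most $\log_2N\le\ell_N$ epochs start at a time $T\le N$, and each has $\ell_T\le\ell_N$. At most $\log_2\tau\le\ell_\tau$ epochs have $T<\tau$, and each has $\ell_T\le\ell_\tau$. Adding the warm-up to the bounds of Proposition~\ref{prop:epoch} gives~\eqref{eq:main}.\qed

\end{document}
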